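# A nearly tight lower bound for one-point descent methods for nonsmooth variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz monotone variational inequalities on bounded sets. We show that the gap function descent method of Panicucci, Pappalardo and Passacantando, with geometrically decreasing parameters, needs $\Theta(\varepsilon^{-2})$ iterations in the worst case to reach gap $\varepsilon$. Our main result is a lower bound of order $\varepsilon^{-2}/\log^8(1/\varepsilon)$ for all methods which, on a Euclidean ball, move from $x$ to a point of the plane spanned by $x$ and $F(x)$. For each $\varepsilon$, a single high-dimensional map defeats every choice of the coefficients. The bound therefore covers exact line searches, negative steps and infeasible iterates. For deterministic methods with an arbitrarily large but prescribed number of oracle calls, it persists when the step also uses the generalized Jacobian at the current point.

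**Keywords.** Nonsmooth variational inequality, gap function, line search, iteration complexity, lower bound.

**AMS Subject classification.** 90C33, 90C60, 65K15.

## 1 Introduction

Given a compact convex set $X\subset\mathbb R^n$ and a monotone map $F$, consider the variational inequality (VI)

$$\text{find } x^*\in X \text{ such that } \langle F(x^*),x-x^*\rangle\ge 0\qquad\forall\,x\in X. \tag{1}$$

Descent methods for (1) combine a gap function, a search direction and a line search. Fukushima [6] introduced the regularized gap function, Zhu and Marcotte [18] treated smooth monotone maps by letting its parameter vanish, and Konnov [11] treated nonsmooth strongly monotone maps. Panicucci, Pappalardo and Passacantando [14] proved global convergence for locally Lipschitz monotone maps, and asked for the rate of their method.

We show in Section 3 that this method reaches gap $\varepsilon$ in $O(\varepsilon^{-2})$ iterations when its parameters decrease geometrically, and that the order is exact. Accelerated extragradient methods need only $O(\varepsilon^{-1})$ iterations [2]. The main question of this paper is whether a better gap function, direction or line search could close the difference.

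The direction in [14] is computed from $x$ and $F(x)$ alone. When $X$ is the unit ball and the metric is Euclidean, it lies in the plane spanned by these two vectors. The same is true of any direction $d(x,F(x))$ given by a rule that commutes with orthogonal maps, as one sees by reflecting across that plane. We therefore call $x^0,\dots,x^N$ a *one-point sequence* for $F$ if

$$x^0=0,\qquad x^{j+1}\in\operatorname{span}\{x^j,F(x^j)\}\qquad (0\le j<N). \tag{2}$$

Started at the center of the ball, the Euclidean versions of the methods in [6, 14, 18] generate such sequences. So do derivative-free descent on the D-gap function [16], the Frank–Wolfe method, searches along the projection arc, and anchored gradient methods [3, 15].

Theorem 4.1 gives, for each $N$, one Lipschitz monotone map in dimension $N^{O(\log\log N)}$ for which *every* one-point sequence of length $N$ has gap at least $c/(\sqrt N\log^4N)$. The coefficients in (2) are arbitrary real numbers and may be chosen with complete knowledge of $F$. Thus, when the dimension is unrestricted, the method of [14] is optimal in this class up to a logarithmic factor. Theorem 5.1 extends the bound to deterministic methods that use the generalized Jacobian at the current point and have a prescribed budget of oracle calls.

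For general first-order methods the lower bound is of order $1/N$ [13]. The closest earlier results known to us are the bounds of order $1/\sqrt N$ of Golowich et al. [7, 8]. They concern stationary linear schemes and the extragradient method with prescribed steps, so they allow memory or a second evaluation, but not arbitrary coefficients or line searches. Yao et al. [17] show that a class of single-step primal methods fails on a plane rotation. On the positive side, the anchored gradient method has residual $O(1/\sqrt N)$ [15]; see also [3]. Affine maps, which underlie the lower bounds just mentioned, cannot give Theorem 4.1 (Remark 4.2). Our construction borrows from [4] the idea of a chain of coordinates separated by thresholds.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto $X$, $t_+=\max\{t,0\}$, and $\partial F$ is Clarke's generalized Jacobian [5]. We take $G=I$ for the metric in [14]; the substitution $x\mapsto G^{1/2}x$ reduces the general case to this one. Accuracy is measured by the gap and the natural residual,

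$$\varphi_0(x)=\max_{y\in X}\langle F(x),x-y\rangle,\qquad R(x)=\|x-\Pi_X(x-F(x))\|.$$

Every problem covered by [14] can be rescaled to satisfy the following assumptions.

**(A1)** *The set $X$ is nonempty, compact and convex, with diameter at most $2$.*

**(A2)** *The map $F$ is monotone and $1$-Lipschitz on $X$.*

**(A3)** *The starting point $x^0\in X$ satisfies $\varphi_0(x^0)\le1$.*

## 2 Gap functions

For $\alpha>0$ the regularized gap function [6] is

$$\varphi_\alpha(x)=\max_{y\in X}\Big[\langle F(x),x-y\rangle-\frac\alpha2\|x-y\|^2\Big],$$

with maximizer $y_\alpha(x)=\Pi_X(x-F(x)/\alpha)$. Under (A1), every $x\in X$ satisfies

$$\varphi_0(x)-2\alpha\le\varphi_\alpha(x)\le\varphi_0(x),\qquad \varphi_\alpha(x)\ge\min\Big\{\frac{\varphi_0(x)}2,\frac{\varphi_0(x)^2}{8\alpha}\Big\}. \tag{3}$$

The lower bounds follow by restricting $y$ to the segment from $x$ to a maximizer in the definition of $\varphi_0(x)$.

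The next result is a finite-step counterpart of [14, Theorem 2.1].

**Theorem 2.1.** *Assume (A1)–(A2). Let $x\in X$, $d=y_\alpha(x)-x$ and $t\in[0,1]$. Then*

$$\varphi_\alpha(x+td)\le(1-t)\varphi_\alpha(x)+\Big(\frac{t\alpha}2+\frac{t^2}{2\alpha}\Big)\|d\|^2.$$

*Proof.* Put $\Delta=F(x+td)-F(x)$. At a point $y_\alpha(x)+w\in X$, the function maximized in $\varphi_\alpha(x+td)$ equals

$$-(1-t)\langle F(x)+\Delta,d\rangle-\frac\alpha2(1-t)^2\|d\|^2-\langle F(x)+\alpha d,w\rangle+\langle\alpha td-\Delta,w\rangle-\frac\alpha2\|w\|^2.$$

Optimality of $y_\alpha(x)$ gives $\langle F(x)+\alpha d,w\rangle\ge0$. The last two terms sum to at most $\|\alpha td-\Delta\|^2/(2\alpha)$. Since $-\langle F(x),d\rangle=\varphi_\alpha(x)+\frac\alpha2\|d\|^2$, we obtain

$$\varphi_\alpha(x+td)\le(1-t)\varphi_\alpha(x)+\frac{t\alpha}2\|d\|^2-\langle\Delta,d\rangle+\frac{\|\Delta\|^2}{2\alpha}.$$

By (A2), $\langle\Delta,d\rangle\ge0$ and $\|\Delta\|\le t\|d\|$. □

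For the lower bounds it will suffice to estimate $\|F(x)\|$.

**Lemma 2.1.** *Let $X$ be the unit ball. Let $F$ be monotone and $1$-Lipschitz on $\mathbb R^n$, with $F(x^*)=0$ and $\|x^*\|\le1/2$. Then $\varphi_0(x)\ge\|F(x)\|/2$ and $R(x)\ge\|F(x)\|/7$ for all $x\in\mathbb R^n$.*

*Proof.* By monotonicity,

$$\varphi_0(x)=\|F(x)\|+\langle F(x),x\rangle\ge\|F(x)\|+\langle F(x),x^*\rangle\ge\|F(x)\|/2.$$

Next, let $y=\Pi_X(x-F(x))$. Then $F(x)=x-y-\theta y$, where $\theta\ge0$, and $\theta=0$ unless $\|y\|=1$. As $\|F(y)-F(x)\|\le R(x)$, we have $0\le\langle F(y),y-x^*\rangle\le3R(x)-\theta/2$. Hence $\|F(x)\|\le R(x)+\theta\le7R(x)$. □

## 3 Complexity of the descent method

The method of [14] uses $\gamma\in(0,1)$, $0<\beta<\eta<1$, and a sequence $\alpha_k$ strictly decreasing to $0$.

**Algorithm.** For $k=1,2,\dots$, stop if $x^{k-1}$ solves (1). Otherwise set $z=x^{k-1}$ and $\alpha=\alpha_k$, and perform phase $k$:

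1. Put $d=y_\alpha(z)-z$. If $\frac\alpha2\|d\|^2\ge(1-\eta)\varphi_\alpha(z)$, set $x^k=z$ and end the phase.
2. Find the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $\varphi_\alpha(z+td)\le(1-\beta t)\varphi_\alpha(z)$. Replace $z$ by $z+td$ and go to step 1.

An *iteration* is one execution of step 2.

**Theorem 3.1.** (Upper bound) *Assume (A1)–(A3), and let $\alpha_k=\alpha_0\omega^k$ with $\omega\in(0,1)$. For $\varepsilon\in(0,1)$, the algorithm reaches a point with $\varphi_0(z)\le\varepsilon$ within $C\varepsilon^{-2}$ iterations, where $C$ depends only on $\alpha_0,\omega,\beta,\gamma,\eta$.*

*Proof.* All constants below depend only on these parameters. In step 2, Theorem 2.1 gives

$$\varphi_\alpha(z+td)\le(1-\eta t+t^2/\alpha^2)\varphi_\alpha(z).$$

Every trial step $t\le(\eta-\beta)\alpha^2$ is therefore accepted. So each iteration of phase $k$ multiplies $\varphi_{\alpha_k}$ by at most $\exp(-c_1\alpha_k^2)$, for some $c_1>0$.

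The test in step 1 and (3) give $\varphi_0(x^k)\le4\alpha_k/(1-\eta)$ for $k\ge1$. With (A3), this yields $C_1\ge4$ such that $\varphi_0(x^{k-1})\le C_1\alpha_k$ for all $k\ge1$. Thus only the phases with $\xi_k:=C_1\alpha_k/\varepsilon>1$ need to be counted.

In such a phase, $\varphi_{\alpha_k}$ is initially at most $\xi_k\varepsilon$. By (3), it is at least $\varepsilon/(2\xi_k)$ as long as $\varphi_0(z)>\varepsilon$. The phase therefore contributes at most

$$1+\frac{\log(2\xi_k^2)}{c_1\alpha_k^2}\le \frac{C_2}{\varepsilon^2}\,\frac{\log(2\xi_k^2)}{\xi_k^2}$$

iterations. The numbers $\xi_k>1$ are in geometric progression, so the sum is at most $C\varepsilon^{-2}$. □

**Example 3.1.** Let $X$ be the unit disc, $F(x)=(-x_2,x_1)$ and $x^0\ne0$, so that $\varphi_0(x)=\|x\|$. If $z-F(z)/\alpha\in X$, then $\varphi_\alpha(z)=\frac\alpha2\|d\|^2$ and the phase ends. Hence, whenever step 2 is executed, $\|y_\alpha(z)\|=1$ and $\langle y_\alpha(z),z\rangle\ge0$. It follows that

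$$\|z+td\|^2\ge(1-t)^2\|z\|^2+t^2\ge\frac{\|z\|^2}{1+\|z\|^2}.$$

After $j$ iterations the gap is at least $(\|x^0\|^{-2}+j)^{-1/2}$, whatever the parameters. The order in Theorem 3.1 is therefore exact.

This example says nothing about other directions, since $d=-z$ solves it in one step.

## 4 Lower bound for one-point sequences

**Theorem 4.1.** (Lower bound) *There is an absolute constant $c>0$ with the following property. For every $N\ge3$ there are $n=N^{O(\log\log N)}$ and $F:\mathbb R^n\to\mathbb R^n$ such that:*

*(a) $F$ is $\frac12$-Lipschitz and strongly monotone with modulus $m\ge c/(\sqrt N\log^4N)$, and its zero $x^*$ has norm $1/2$;*

*(b) if $x^0,\dots,x^N$ is any one-point sequence for $F$ and $x\in\operatorname{span}\{x^0,\dots,x^N\}$, then $\|x-x^*\|\ge1/40$.*

*In particular, when $X$ is the unit ball, (A1)–(A3) hold and every such $x$ satisfies*

$$\varphi_0(x)\ge m/80,\qquad R(x)\ge m/280.$$

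The map has two groups of coordinates. The real ones form a chain, in which each coordinate stays at zero until its predecessor passes a threshold. On the complex ones, called probes, the map is close to a rotation. Steps enlarge the probes relative to the chain, so a fast sequence must cancel what it has deposited in them.

We arrange that this cannot be done in a single pass along the chain. To reach a given level once, the sequence must reach a somewhat lower level twice. The resulting doubling resembles the compute-and-erase recursion of reversible computation [1].

### 4.1 The map

After increasing $N$ by at most a constant factor, we may assume $N=2^r$ with an integer $r\ge100$. Put

$$\mu=\frac1{10\sqrt N},\qquad M=64r^3,\qquad K=1+2M(r+1),\qquad \rho(t)=\min\{1,t_+\}.$$

A point is written $x=(s,u)\in\mathbb R^{2K}\times\mathbb C^P$, regarded as a real Euclidean space. The finite set $P$ is defined below. Let

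$$\chi_l(x)=\min\Big\{\big(s_l-\tfrac1N\big)_+,\ \frac{(\frac12-\|x\|)_+}{2K}\Big\},\qquad v_k(x)=\max_{k<l\le k+M}2^{\,l-k-M}|s_l|.$$

Each $v_k$ is $1$-Lipschitz and satisfies $v_k(x)\le\|x\|$.

The *base levels* are $k=1+2M\nu$, for $\nu=0,\dots,r$. To each of them we attach a rooted tree of depth $r+2$, and $P$ is the set of all nodes of these trees. A node, or *probe*, $\pi$ of depth $d$ has an amplitude $\delta_\pi$ and a normalized size $z_\pi$, given by

$$\delta_\pi=N^{-30r(d+1)},\qquad z_\pi(x)=\frac{|u_\pi|}{\mu\delta_\pi}.$$

It also has a function $\psi_\pi$ with values in $[0,1]$. The tree of base level $k$ and its functions are as follows.

* The root $o$ has $\psi_o(x)=\rho(N^3v_k(x)-1)\,\rho(2-2\|x\|)$.
* For each $\tau=N^{-5}\exp(\nu/N^2)$, $\nu=0,\dots,N^2-1$, the root has a child with function $\psi_o\,\rho\big(N^{10}(z_o-\tau v_k)\big)$.
* For each $\tau=N^{-\nu}$, $\nu=1,\dots,20r$, a probe $\pi$ of depth $1\le d\le r+1$ has an *upper* child with function $\psi_\pi\,\rho(z_\pi/\tau-2)$ and a *lower* child with function $\psi_\pi\,\rho(2-z_\pi/\tau)$.

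Thus $|P|\le2(r+1)N^2(40r)^{r+1}$. This is $N^{O(\log\log N)}$, and it is less than $N^{3r}$.

Define a map $T$ by its components

$$T_1=\frac1{8K},\qquad T_{l+1}=\Big(1-\frac1K\Big)\chi_l\quad(1\le l<2K),\qquad T_\pi=\delta_\pi\psi_\pi\quad(\pi\in P).$$

With $J(s,u)=(0,\mathrm iu)$, set

$$\Phi(x)=Jx+\mu\,(x-T(x)).$$

The map $F$ will be a rescaling of $\Phi$.

**Lemma 4.1.** *The map $\Phi$ is $2$-Lipschitz and strongly monotone with modulus $\mu/(2K)$. Its zero $\bar x$ is nonzero, and every $x$ with $s_l=0$ for all $l>K$ satisfies $\|x-\bar x\|\ge\|\bar x\|/20$.*

*Proof.* Let $\Lambda_d$ be the largest Lipschitz constant of a function $\psi_\pi$ of depth $d$. The definitions give

$$\Lambda_0\le N^3+2,\qquad \Lambda_{d+1}\le\Lambda_d+N^{20r+1+30r(d+1)}.$$

By induction $\Lambda_d\le N^{21r+30rd}$, so each $T_\pi$ is $N^{-9r}$-Lipschitz. Hence the Lipschitz constant and the supremum norm of $(T_\pi)_{\pi\in P}$ are both at most $1/(8K)$.

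For the chain we have

$$|\chi_l(x)-\chi_l(x')|^2\le|s_l-s'_l|^2+\frac{\|x-x'\|^2}{4K^2}.$$

So $(T_l)_{l\le2K}$ has Lipschitz constant at most $(1-\frac1K)(1+\frac1{4K})\le1-\frac3{4K}$. Therefore $T$ is $(1-\frac1{2K})$-Lipschitz. Since $J$ is skew-symmetric with norm $1$, the first assertion follows.

The equation $\Phi(\bar x)=0$ gives $0\le\bar s_{l+1}\le\bar s_l\le1/(8K)$ and $\|\bar u\|\le1/(8K)$. Hence $\|\bar x\|\le1/(4\sqrt K)$, and so $\chi_l(\bar x)=(\bar s_l-1/N)_+$. Consequently

$$\bar s_l\ge\frac{(1-1/K)^{2K}}{8K}-\frac{2K}N\ge\frac1{80K}\qquad(1\le l\le2K).$$

If the last $K$ chain coordinates of $x$ vanish, then $\|x-\bar x\|\ge1/(80\sqrt K)\ge\|\bar x\|/20$. □

### 4.2 Weighted coordinates

Fix a one-point sequence for $\Phi$ with at most $N$ steps, in which only $x^0$ is zero. Absorbing the term $\mu x$ into the first coefficient, we can write

$$x^{j+1}=a_jx^j+b_jJx^j-b_j\mu T(x^j),\qquad (a_j,b_j)\in\mathbb R^2\setminus\{0\}. \tag{4}$$

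Choose weights $g_j>0$ with $g_{j+1}=g_j/|a_j+\mathrm ib_j|$; they are determined up to a common factor. Put $h_j=|b_j|/|a_j+\mathrm ib_j|$ and

$$W(j)=g_j\|x^j\|,\qquad S_l(j)=g_j|s^j_l|,\qquad Y_k(j)=g_jv_k(x^j),$$

$$Z_\pi(j)=g_jz_\pi(x^j),\qquad w_\pi(j)=g_jh_j\psi_\pi(x^j).$$

Since $u_\pi^{j+1}=(a_j+\mathrm ib_j)u^j_\pi-b_j\mu\delta_\pi\psi_\pi(x^j)$, the triangle inequality gives

$$|Z_\pi(j+1)-Z_\pi(j)|\le w_\pi(j)\le Z_\pi(j)+Z_\pi(j+1). \tag{5}$$

We say that level $l$ is *active* at time $j$ if $\chi_l(x^j)>0$, that is, if $s^j_l>1/N$ and $\|x^j\|<1/2$. An *$l$-run* is a pair of times $p<q$ such that $l$ is active at $q$ and $S_l(q)>2W(p)$.

Let $\lambda=\sqrt{1+4\mu^2}$, so that $\lambda^N\le\exp(1/50)<2$.

**Lemma 4.2.** *Let $1\le k\le 2K-M$ and $i\le j$. Then, with the convention $\max\emptyset=0$,*

$$Y_k(j)\le\lambda^{j-i}\max\Big\{Y_k(i),\ 2^{-M}\max\{S_k(t):\ i\le t<j,\ k\text{ active at }t\}\Big\}. \tag{6}$$

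*If $(i,j)$ is a $(k+M)$-run, there is a $k$-run $(i,t)$ with $t<j$ and $S_k(t)\ge2^{M-1}S_{k+M}(j)$.*

*Proof.* For $k<l\le k+M$, equation (4) gives

$$S_l(t+1)\le\sqrt{1-h_t^2}\,S_l(t)+\mu h_tg_t\chi_{l-1}(x^t).$$

The quantity $g_t\chi_{l-1}(x^t)$ is at most $S_{l-1}(t)$, and it vanishes unless $l-1$ is active at $t$. Multiply by $2^{l-k-M}$ and use $\sqrt{1-h_t^2}+2\mu h_t\le\lambda$. This proves (6) for one step, and the general case follows by induction.

For a $(k+M)$-run we have $Y_k(j)\ge S_{k+M}(j)>2W(i)\ge2Y_k(i)$. So (6) provides a time $t\in[i,j)$ at which $k$ is active and $S_k(t)\ge2^{M-1}S_{k+M}(j)>2W(i)$. Finally, $t\neq i$ because $S_k(i)\le W(i)$. □

### 4.3 The doubling lemma

**Lemma 4.3.** *Let $k$ be a base level and let $(p,q)$ be a $(k+2M)$-run. Then there are $k$-runs $(p_1,q_1)$ and $(p_2,q_2)$ with $p\le p_1<q_1\le p_2<q_2\le q$.*

*Proof.* Suppose that there are no two such runs. We use only the tree of base level $k$, and write $v=v_k$, $Y=Y_k$. Normalize the weights by $g_q=1$, and put

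$$E=N^{31r^2},\qquad B=N^{63r^2}.$$

Every probe satisfies $1/(\mu\delta_\pi)+N^4\le E$.

Call a time $j$ *marked* if $\psi_o(x^j)>0$. At unmarked times all the $w_\pi(j)$ vanish. At marked times $v(x^j)>N^{-3}$ and $\|x^j\|<1$, so

$$N^{-3}g_j<Y(j)\le W(j)\le g_j,\qquad Z_\pi(j)\le Eg_j. \tag{7}$$

*Step 1. After the first $k$-run, the weights of marked times cannot increase much.*

By Lemma 4.2 there is a $(k+M)$-run $(p,t)$ with $t<q$ and

$$Y(t)\ge S_{k+M}(t)\ge2^{M-1}/N\ge2B.$$

A second application gives a $k$-run $(p,\bar p)$ with $\bar p<t$. Take $\bar p$ minimal.

If $k$ is active at some $j\in[p,\bar p)$, then $S_k(j)\le2W(p)$. So (6) gives

$$Y(j)\le2W(p)\le1\qquad(p\le j\le\bar p). \tag{8}$$

By (7), $w_\pi(j)\le N^3$ at these times. Using (5), $W(p)\le1$ and $W(q)\le1$, we obtain for every probe of the tree

$$Z_\pi(\bar p)\le E,\qquad Z_\pi(q)\le E. \tag{9}$$

There is no $k$-run in $[\bar p,q]$. Thus, if $i\ge\bar p$ is marked and $k$ is active at $j\in[i,q]$, then $S_k(j)\le2W(i)\le2N^3Y(i)\le2^MY(i)$. Now (6) and (7) imply, for $\bar p\le i\le j\le q$,

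$$Y(j)\le\lambda^{j-i}Y(i)\quad\text{if $i$ is marked}, \tag{10}$$

$$g_j\le N^4g_i\quad\text{if $i$ and $j$ are marked}. \tag{11}$$

In particular,

$$g_i\ge Y(i)\ge B\quad\text{for every marked } i\in[\bar p,t]. \tag{12}$$

*Step 2. Some $j_0\in[\bar p,t)$ satisfies $\psi_o(x^{j_0})=1$ and $h_{j_0}\ge N^{-4}$.*

Let $I=\{k+M-r-1,\dots,k+M\}$. If a level in $I$ is active at $j$, then $v(x^j)>1/(2N^2)$ and $\|x^j\|<1/2$, so $\psi_o(x^j)=1$. Suppose that $h_j<N^{-4}$ at all such times in $[\bar p,t)$. Then $|b_j|\le2N^{-4}|a_j|$ at these times.

For $\bar p\le j\le t$ put

$$A_j=\prod_{i=j}^{t-1}|a_i|,\qquad\sigma_l(j)=A_j|s_l^j|,\qquad\sigma(j)=\max_{l\in I}\sigma_l(j).$$

Let $l-1,l\in I$. By (4), the difference $|\sigma_l(j+1)-\sigma_l(j)|$ is zero unless $l-1$ is active at $j$, and then it is at most $N^{-4}A_j$.

Call a triple $i<j<i'$ in $[\bar p,t]$ an *$l$-peak* if $l$ is active at $j$, $A_j>0$, and $\sigma(i),\sigma(i')\le A_j/(2N)$.

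Suppose that $l$ is active at $j$, that $A_j>0$, and that $\sigma(i)\le A_j/(2N)$ for a time $i$ on either side of $j$. Since $\sigma_l(j)>A_j/N$, some step $j'$ between $i$ and $j$ changes $\sigma_l$ by at least $A_j/(2N^2)$. Then $l-1$ is active at $j'$ and $A_{j'}\ge2NA_j$. Hence

$$\max\{\sigma(i),\sigma(j)\}\le A_j\le A_{j'}/(2N)<\sigma(j').$$

So $i$ and $j$ are the endpoints of an $(l-1)$-peak. In particular, each $l$-peak splits into two $(l-1)$-peaks.

We have $A_t=1$, and $k+M$ is active at $t$. Moreover $A_{\bar p}\le g_{\bar p}/g_t$, so (8) and (12) give $\sigma(\bar p)\le2N/B\le1/(2N)$. Thus $\bar p$ and $t$ are the endpoints of a $(k+M-1)$-peak. Splitting $r$ times yields $N$ nonoverlapping intervals in $[\bar p,t]$, each of length at least $2$. This is impossible, so $j_0$ exists.

*Step 3. Selection of a probe of depth one.*

Let $C_\pi=\{j\in[\bar p,q):\psi_\pi(x^j)>0\}$. We find a probe $\pi$ of depth $1$ and a number $H\ge N^{r^2-1}E$ such that

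$$g_j\le H\ \text{ for all } j\in C_\pi,\qquad w_\pi(j)\ge N^{-15}H\ \text{ for some } j\in C_\pi. \tag{13}$$

For marked $j\in[\bar p,q)$ put $\Theta(j)=Z_o(j)/Y(j)$.

By (5), one of $Z_o(j_0)$ and $Z_o(j_0+1)$ is at least $N^{-4}g_{j_0}/2$, which exceeds $E$ by (12). In the first case let $j_1=j_0$. Otherwise let $j_1$ be the first marked time in $(j_0,q)$. It exists by (9), and $Z_o(j_1)=Z_o(j_0+1)$. In both cases (10) and (12) give

$$\Theta(j_1)\ge N^{-4}/4,\qquad Z_o(j_1)\ge N^{-4}B/2.$$

For marked $j\in[\bar p,q)$, let $j^+$ be the next marked time in $(j,q)$, or $q$ if there is none. Consider the intervals

$$\big[(1-N^{-2})\lambda^{-(j^+-j)}\Theta(j),\ \Theta(j)\big],$$

omitting those with $\Theta(j)=0$. There are at most $N$ of them, and their lengths on the logarithmic scale sum to at most $2/N+1/50$. They therefore contain at most $3N+N^2/50$ of the $N^2$ thresholds used for the children of the root. Choose a threshold $\tau$ outside all of them, and let $\pi$ be the corresponding child.

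Call a marked time $j$ *light* if $w_o(j)\le N^{-2}Z_o(j)$. For a light time, (5) gives $Z_o(j^+)\ge(1-N^{-2})Z_o(j)$. If $j$ is marked and $\Theta(j)>\tau$, the choice of $\tau$ has two consequences.

* (i) We have $z_o(x^j)-\tau v(x^j)=v(x^j)(\Theta(j)-\tau)\ge N^{-10}$. Hence $w_\pi(j)=w_o(j)$.
* (ii) If $j$ is light and $j^+<q$, then $\Theta(j^+)>\tau$, by (10).

Let $i$ be the first marked time in $[\bar p,q)$ with $\Theta(i)>\tau$. Since $\tau<3N^{-5}$, it exists, and either $i\le j_0$ or $i=j_1$. In both cases $Z_o(i)\ge N^{-5}B$. Put $H=N^4g_i$. By (7), $H\ge N^{-1}B/E=N^{r^2-1}E$. Every element of $C_\pi$ is marked and not earlier than $i$, so (11) gives the first part of (13).

If all marked times in $[i,q)$ were light, we would have $Z_o(q)\ge Z_o(i)/2>E$, contrary to (9). Let $j$ be the first one that is not light. Then $Z_o(j)\ge Z_o(i)/2$, and $\Theta(j)>\tau$ by (ii). By (i) and (7),

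$$w_\pi(j)=w_o(j)>\tfrac12N^{-2}Z_o(i)\ge\tfrac12N^{-10}g_i\ge N^{-15}H.$$

This proves (13).

*Step 4. Halving the set $C_\pi$.*

We show that for $d=1,\dots,r+2$ there is a probe $\pi$ of depth $d$ such that

$$|C_\pi|\le N/2^{d-1},\qquad g_j\le H\ \text{ on } C_\pi,\qquad w_\pi(j_*)\ge N^{-15d}H\ \text{ for some } j_*\in C_\pi.$$

Step 3 is the case $d=1$. Assume the assertion for some $d\le r+1$, and write $w_*=w_\pi(j_*)$, $g_*=g_{j_*}$. Since $N^{-15d}\le w_*/g_*\le1$, one of the thresholds for the children of $\pi$ satisfies

$$N^{-6}w_*/g_*<\tau\le N^{-5}w_*/g_*.$$

Put $\zeta=N^{-4}\tau g_*$. The lower bound on $H$ gives $w_*\ge\zeta\ge N^{-10}w_*>4E$. We claim that each of the two children with threshold $\tau$ has a time in $[\bar p,q)$ at which its $w$ is at least $N^{-15}w_*$.

*The upper child.* By (5), $Z_\pi\ge w_*/2$ at time $j_*$ or $j_*+1$. By (9), it later falls to $w_*/4$ or below. Before it first does so, there is a time $j\ge j_*$ with

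$$Z_\pi(j)>w_*/4,\qquad w_\pi(j)\ge w_*/(4N).$$

This time is marked, so (11) gives $z_\pi(x^j)>w_*/(4N^4g_*)\ge3\tau$. The function of the upper child therefore equals $\psi_\pi$ at $x^j$.

*The lower child.* If $Z_\pi(j_*)\le\zeta$, take $j=j_*$. Otherwise $Z_\pi$ rises from at most $E<\zeta/2$ at time $\bar p$ to more than $\zeta$ at time $j_*$. Take for $j$ a step with the largest $w_\pi$ among those from $\bar p$ up to the first crossing of $\zeta$. In either case $\bar p\le j\le j_*$ and

$$Z_\pi(j)\le\zeta,\qquad w_\pi(j)\ge\zeta/(2N)\ge N^{-12}w_*.$$

This time is marked, so (11) gives $g_j\ge N^{-4}g_*$, and hence $z_\pi(x^j)\le\tau$. The function of the lower child therefore equals $\psi_\pi$ at $x^j$.

This proves the claim. The function of the upper child vanishes unless $z_\pi>2\tau$, and that of the lower child vanishes unless $z_\pi<2\tau$. Their sets $C$ are thus disjoint subsets of $C_\pi$, and the child with the smaller set completes the induction.

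For $d=r+2$ we obtain a nonempty set with at most $1/2$ elements, a contradiction. □

*Proof of Theorem 4.1.* Consider a one-point sequence for $\Phi$, and suppose that level $K$ is active at a time $q\le N$. Discarding the terms after $q$ and those before the last preceding zero iterate, we are in the setting of Section 4.2.

Since $W(0)=0$, the pair $(0,q)$ is a $K$-run. Applying Lemma 4.3 through the $r+1$ base levels gives $2^{r+1}=2N$ nonoverlapping $1$-runs in $[0,q]$, which is impossible.

Hence $\chi_K(x^j)=0$ for all $j\le N$. By induction on $j$, it follows that $s_l^j=0$ for all $l>K$. Lemma 4.1 shows that the span of the sequence is at distance at least $\|\bar x\|/20$ from $\bar x$.

Finally, set $F(x)=\Phi(\theta x)/(4\theta)$ with $\theta=2\|\bar x\|$. Multiplication by $\theta$ sends one-point sequences for $F$ to one-point sequences for $\Phi$. This gives (a) and (b), with $m=\mu/(8K)$. The last assertion follows from $\|F(x)\|\ge m\|x-x^*\|$ and Lemma 2.1. □

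**Remark 4.1.** In terms of the accuracy, one-point sequences need $\Omega(\varepsilon^{-2}/\log^8(1/\varepsilon))$ steps in the worst case to reach gap or natural residual $\varepsilon$. Averaging the iterates does not help, because (b) concerns their whole span. For strongly monotone maps with condition number at most $\kappa$, they need $\Omega(\kappa^2/\log^8\kappa)$ steps in the worst case to reduce the distance to the solution by a factor greater than $20$.

**Remark 4.2.** No affine map can satisfy Theorem 4.1 for large $N$. Let $F(x)=Vx+f$. From any $x$, the two admissible steps

$$x'=\tau F(x),\qquad x''=(a/\tau)x'+(b-a)F(x')$$

give $x''\to aVx+bf$ as $\tau\to0$. By Horner's rule, $2j$ steps come arbitrarily close to any point of $\operatorname{span}\{f,Vf,\dots,V^{j-1}f\}$. The method of [12] stays in these spaces and reduces the distance to the solution by any fixed factor with $O(\kappa\log\kappa)$ evaluations, for $\kappa\ge2$. For a map as in (a), this is $o(N)$.

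## 5 Methods using the generalized Jacobian

One may try to improve the direction by using derivatives. Let $\mathcal K(x)$ be the smallest subspace that contains $x$ and $F(x)$ and is invariant under $V$ and $V^T$ for all $V\in\partial F(x)$. On the unit ball it contains the generalized gradients of $\varphi_\alpha$, which by [14, formula (4)] have the form

$$F(x)-(V^T-\alpha I)(y_\alpha(x)-x).$$

It also contains the regularized Newton steps $-(V+\theta I)^{-1}F(x)$. By reflection across $\mathcal K(x)$, it contains the solution of the linearized VI used in generalized Newton methods [9], whenever that solution is unique.

A *one-point Jacobian method* is a deterministic algorithm that starts from $x^0=0$ and, on every monotone $1$-Lipschitz map, produces iterates with $x^{j+1}\in\mathcal K(x^j)$. To select them it may query $F$ and $\partial F$ at arbitrary points and use all previous answers.

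**Theorem 5.1.** *Let $N\ge3$, let $n$ and $m$ be as in Theorem 4.1, and let $X$ be the unit ball of $\mathbb R^n$. For every one-point Jacobian method and every integer $Q\ge1$, there is a monotone $1$-Lipschitz map on $\mathbb R^n$, satisfying (A3), with the following property. Every iterate $x^j$, $j\le N$, produced within $Q$ queries satisfies $\varphi_0(x^j)\ge m/80$ and $R(x^j)\ge m/280$.*

*Proof.* We alter the map near the queried points, a device familiar from lower bounds in nonsmooth optimization [10].

Let $F$ be the map of Theorem 4.1. Run the method, answering a query at $p$ with the value $F(p)$ and the generalized Jacobian $\{0\}$. Stop when $x^N$ has been produced or query $Q+1$ is requested. Let $D$ be the finite set of queried points and iterates.

Choose $\delta>0$ so that the closed balls of radius $\delta$ about the points of $D$ are disjoint. Set $\tilde F=F$ outside these balls. On the ball about $p\in D$, set

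$$\tilde F(x)=F(p)+\theta(x)\,(F(x)-F(p)),\qquad\theta(x)=\big(\|x-p\|/\delta\big)^m.$$

This map is locally Lipschitz, and at almost every point of that ball its Jacobian is

$$\theta(x)\left[F'(x)+m\,\frac{(F(x)-F(p))(x-p)^T}{\|x-p\|^2}\right].$$

The second term in brackets has norm at most $m/2$, while $F'(x)$ has norm at most $1/2$ and symmetric part at least $mI$. The Jacobian is therefore positive semidefinite, with norm at most $\theta(x)$. It follows that $\tilde F$ is monotone and $1$-Lipschitz. Since $\theta(x)\to0$ as $x\to p$, we also have $\partial\tilde F(p)=\{0\}$.

All the answers given are thus correct for $\tilde F$, so the simulated run is the true run on $\tilde F$. For this map, $\mathcal K(x^j)=\operatorname{span}\{x^j,F(x^j)\}$. Hence the iterates form a one-point sequence for $F$, which can be extended to length $N$ by repetition. The values $\varphi_0(x^j)$ and $R(x^j)$ are the same for $F$ and $\tilde F$, and Theorem 4.1 applies. □

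## 6 Conclusions

With geometrically decreasing parameters, the descent method of [14] has worst-case iteration complexity $\Theta(\varepsilon^{-2})$. In unrestricted dimension, no other gap function, direction or line search can gain more than a factor of order $\log^8(1/\varepsilon)$, as long as the step on a ball stays in the plane of the current point and operator value. For deterministic methods with a prescribed query budget, the generalized Jacobian at that point does not help either.

We do not know whether the logarithmic factor can be removed from Theorem 4.1, and we have not tried to optimize its constants. It also remains open whether the bound holds in fixed dimension.
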